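\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\I}{\mathbb{I}}

\title[Tail probabilities of light- and heavy-tailed series]{Tail probabilities of light- and heavy-tailed infinite series from a nearly optimal number of evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a deterministic algorithm that computes any positive tail probability $p=P(S>b)$ of the series $S=\sum_n a_nX_n$ to a prescribed relative precision. The coefficients may be any non-increasing square-summable sequence. The $X_n$ are i.i.d., standardized, and have a moment of order greater than two. Their tails may otherwise be light, heavy or irregular, and their distribution may be discrete. Put $L=2+\log(1/p)$. Given the moment bound and the variance of $S$, the algorithm evaluates $O(L\log L)$ coefficients and quantiles and performs polynomially many real arithmetic operations in $L$, uniformly in the coefficients. We prove that order $L$ evaluations are necessary in the worst case, even with randomization. We also prove that the bounded cost known for regularly varying tails cannot be attained for all light tails by an algorithm that relies on such evaluations. Randomizing the precision gives an unbiased estimator with the same order of expected cost as our deterministic algorithm. Its relative error is controlled in the moment of order $1.05$, rather than in variance.
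\end{abstract}
\maketitle

\section{Introduction}
\noindent
Let $(X_n:n\ge1)$ be i.i.d.\ random variables and $(a_n:n\ge1)$ deterministic coefficients. This paper is about computing
\[
p=P(S>b),\qquad S=\sum_{n\ge1}a_nX_n,
\]
to a prescribed relative precision when $p$ is small. Such series are the marginals of linear time series and the present values of discounted cash flows. The event is rare, and it depends on infinitely many variables.

Hult, Juneja and Murthy \cite{HJM} overcome both difficulties when the $X_n$ are regularly varying with index greater than two, have a bounded density with a regular tail, and $\sum_n na_n<\infty$. They obtain an unbiased estimator whose relative error and expected cost stay bounded as $b\to\infty$. Their method exploits the fact that one large term is then responsible for the event. They leave light-tailed series as a problem for future work.

We treat light and heavy tails together. We assume that the $X_n$ are standardized, with a known bound on some moment of order greater than two, and that $(a_n)$ is non-increasing with a known finite sum of squares. Thus long-memory coefficients and discrete distributions are allowed. An \emph{evaluation} returns one coefficient or one quantile of $X_1$. For $p>0$, $L=2+\log(1/p)$ and a fixed relative precision, we prove the following.
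\begin{itemize}
\item[1)] A deterministic algorithm computes $p$ from $O(L\log L)$ evaluations and $O((L\log L)^6)$ real arithmetic operations. The constants depend only on the precision and the moment assumption (Theorems \ref{THM-MAIN} and \ref{THM-POINT}).
\item[2)] Every algorithm for this problem needs order $L$ evaluations in the worst case. Moreover, no algorithm based on evaluations has the guarantees of \cite{HJM} for all light-tailed distributions, even if its constants may depend on the distribution (Theorem \ref{THM-LOWER}).
\end{itemize}
The number of evaluations that the problem requires is therefore determined up to a factor $\log\log(1/p)$. It does not depend on how slowly the series converges. We also obtain an unbiased estimator, for which we bound a moment of order $1.05$ but not the variance. The arithmetic bound is theoretical, and on the class treated in \cite{HJM} the estimator given there remains cheaper.

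The established simulation methods for sums are tied to a type of tail. Examples are exponential tilting for light tails \cite{SB} and conditional Monte Carlo for heavy tails \cite{AK}. The same is true of the algorithm of \cite{CRZ} for iterated random functions, and of the exact asymptotics for linear processes in \cite{PSZW}. Distribution-free estimates such as \cite{MS,HM} lose constant factors in the threshold, and so do not give $p$ to relative precision. The closest algorithmic work comes from approximate counting. Building on the knapsack algorithm of \cite{GKM}, Li and Shi \cite{LS} compute the distribution function of a sum of $n$ arbitrary independent integer variables to relative precision, at a cost polynomial in $n$. That does not suffice here, because a square-summable series may converge arbitrarily slowly, and a term far out in the series may be the cause of the rare event.

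Our proof has three ingredients. First, on a suitable scale, adding a logistic variable to $S$ changes its tail probabilities only by a factor close to one. This rests on a relative anti-concentration bound. It is related to the local tail bounds of \cite{DL,KK}, and we prove it by a chain argument of the kind used for the Littlewood--Offord problem \cite{Erdos}. Second, the logistic distribution function dominates its first three derivatives, so Lindeberg's replacement method \cite{Lind} produces multiplicative errors. Third, large terms, for which Taylor expansion fails, are controlled by monotonicity. Few of them can lie far out in the sequence or far out in the tail of $X_1$, so very coarse grids are enough there.

Several other devices are borrowed. The separation of the leading coefficients follows \cite{MS}, the Gaussian compensation of small terms \cite{AR}, the rounding of tail functions \cite{GKM,LS}, and the Fourier inversion \cite{Davies}. The bias is removed by the randomization of \cite{McL,RG}, which is also used in \cite{HJM}.

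Section \ref{SEC-PROB} states the problem and Section \ref{SEC-METH} describes the algorithm. Its error and cost are analysed in Section \ref{SEC-ANAL}. Section \ref{SEC-EX} derives the lower bounds from two examples. The anti-concentration bound is proved in the appendix.

\section{Notations and problem statement}\label{SEC-PROB}
\noindent
Let the $X_n$ be independent copies of a random variable $X$ with distribution function $F$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$, $0<u<1$.

\begin{assumption}\label{A1}
$EX=0$, $EX^2=1$ and $E|X|^\alpha\le K$, where $2<\alpha\le3$ and $K<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
$a_1\ge a_2\ge\dots\ge0$ and $\sigma^2:=\sum_na_n^2<\infty$.
\end{assumption}

Under Assumption \ref{A1}, square summability is necessary and sufficient for the almost sure convergence of the series. Finite sums of any length are included.

An algorithm is given $\alpha$, $K$ and $\sigma^2$. It may ask for $a_n$ or $Q(u)$ at arguments of its choice, and each request counts as one evaluation. In particular, a draw of $X$ costs one evaluation. We work with exact real numbers, as in \cite{HJM}. An \emph{operation} is an arithmetic operation, a comparison, an integer part, a value of $\exp$, $\log$, $\sin$ or $\cos$, or a uniform random number.

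The letters $c,C,C_0,C_1$ denote positive constants that depend only on $\alpha$ and $K$. The values of $c$ and $C$ may change between occurrences. The variable $G$ is standard normal, and $\xi$ has the logistic distribution function $\psi(x)=1/(1+e^{-x})$. Both are independent of everything else. Note that $P(Y+\xi>b)=E\psi(Y-b)$.

\section{Methodology}\label{SEC-METH}
\noindent
The algorithm takes a precision $\eps$, which is assumed smaller than a constant depending on $\alpha$ and $K$, and a level $\ell\ge2+\log(1/\eps)$. It approximates all tail probabilities down to order $e^{-\ell}$ at once. Put
\[
\kappa=e^{-\ell},\quad \gamma=\frac{\alpha-2}{8},\quad D=\Big\lceil\frac{\ell}{\eps^2}\Big\rceil,\quad \eta=\frac{\eps}{D},\quad m=\Big\lceil\frac D\eta\Big\rceil,\quad N=D\lceil e^{\ell/\gamma}\rceil .
\]
Then $\kappa\le\eps$, $\ell\le D\le e^{3\ell}$, $\eta\ge e^{-4\ell}$, $m\le N$, $\log N\le C\ell$ and $\eta(1+\log N)\le1$.

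\subsection{Choice of scale}
From $\sigma^2$ and $a_1,\dots,a_D$ we compute
\[
\tau^2=a_D^2+\frac1D\sum_{n>D}a_n^2 .
\]
If $\tau=0$, the series has fewer than $D$ non-zero terms, a case treated separately in Algorithm \ref{ALG}. Otherwise we divide the coefficients by $\tau$, so that from now on $\tau=1$. Then $Da_D^2+\sum_{n>D}a_n^2=D$, and monotonicity gives
\begin{equation}\label{SCALE}
\sum_{n\ge1}(a_n^2\wedge1)\ge D,\qquad \sum_{n>D}a_n^2\le D,\qquad a_n^2\le\frac Dn\quad(n\ge D).
\end{equation}
In particular,
\begin{equation}\label{FAR}
\sum_{n>N}a_n^\alpha\le D(D/N)^{4\gamma}\le\kappa .
\end{equation}

\subsection{A rounded series}
Let $W$ have density $e^{-|w|}/2$, and put $q(w)=Q(P(W\le w))$. We realize $X$ as $q(W)$ and $X_n$ as $q(W_n)$, with independent copies $W_n$ of $W$. Consider the grid
\[
\pm w_j,\qquad w_j=e^{j\eta}-1,\qquad j=0,1,\dots,
\]
stopped at the first point $w_*\ge4\log N$. Let $[W]$ be $W$ rounded towards zero to this finite grid, and set
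\[
X^\circ=q([W]),\qquad \beta=EX^\circ .
\]
Let $\hat X$ equal $X^\circ$ with probability $1/(1+|\beta|)$ and $-\operatorname{sgn}\beta$ otherwise, the choice being independent of $W$. Then $E\hat X=0$.

Next put $\Theta(x)=\eta x\log(x/D)$. Divide $\{D+1,\dots,N\}$ into consecutive blocks, where the block that starts at $s$ ends at $\min(N,s+\lfloor\Theta(s)\rfloor)$. Let $\hat a_n$ be the last coefficient of the block containing $n$, and let $\hat a_n=0$ for $n>N$. Since $\Theta$ is increasing on $[D,\infty)$,
\begin{equation}\label{BLOCK}
a_{n+\lfloor\Theta(n)\rfloor}\le\hat a_n\le a_n\qquad(D<n\le N).
\end{equation}
The lost variance $v=\sum_{n>D}(a_n^2-\hat a_n^2)$ can be computed from $\sigma^2$. With independent copies of $X^\circ$ and $\hat X$, the rounded series is
\[
\hat S=\sum_{n\le D}a_nX_n^\circ+\sum_{D<n\le N}\hat a_n\hat X_n+\sqrt v\,G+\xi .
\]

\subsection{Computing the tail of the rounded series}
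The series $\hat S$ still has exponentially many terms, so we separate their small and large values. For $m<n\le N$ write
\[
\hat a_n\hat X_n=I_nV_n+(1-I_n)U_n
\]
with independent $I_n,U_n,V_n$. Here $I_n$ is Bernoulli with mean $P(|\hat a_n\hat X|>1)$. The variables $V_n$ and $U_n$ have the law of $\hat a_n\hat X$ conditioned on $|\hat a_n\hat X|>1$ and on $|\hat a_n\hat X|\le1$, respectively. If $EI_n=0$, take $V_n=0$. These laws are constant on each block. Define the independent variables
\[
B=\sum_{n\le D}a_nX_n^\circ+\sum_{D<n\le m}\hat a_n\hat X_n+\sum_{m<n\le N}I_nV_n,\qquad
M=\sum_{m<n\le N}U_n+\sqrt v\,G+\xi .
\]
The algorithm approximates the law of $B+\lfloor M\rfloor$. Let $k=\lceil C_1D\rceil$, where $C_1$ is chosen in Section \ref{SEC-PROOF}.

The characteristic function of $M$ is
\[
\phi(t)=\frac{\pi t}{\sinh\pi t}\,e^{-vt^2/2}\prod_{m<n\le N}Ee^{itU_n}.
\]
The product is computed block by block, by repeated squaring. Let $\mu_0$ be the probability distribution on $\{-k,\dots,k-1\}$ whose mass at $j$ is proportional to the positive part of
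\begin{equation}\label{FOURIER}
\frac1{2k}\sum_{\nu\in\mathbb Z,\ |\nu|\le2k\ell}\phi(\pi\nu/k)\int_j^{j+1}e^{-i\pi\nu x/k}\,dx .
\end{equation}

The terms of $B$ are then added by convolution. Let $T=m+(k+1)\times(\text{number of blocks})$. For a finitely supported distribution $\mu$, define \textsc{Round}$(\mu)$ by rounding the tail function $\bar\mu(x)=\mu(x,\infty)$ down to the set
\[
\{0\}\cup\big\{e^{-j\eps/T}:0\le j\le\lceil T(\ell+\log T)/\eps\rceil\big\}.
\]
The result is the tail function of a probability distribution, and it lies between $e^{-\eps/T}\bar\mu-\kappa/T$ and $\bar\mu$.

\begin{algorithm}[ht]
\caption{Approximation of the tail of $S$, given $\eps$ and $\ell$}\label{ALG}
\begin{algorithmic}
\State Evaluate $a_1,\dots,a_D$, the last coefficient of each block, and $q$ on the grid
\If{$\tau=0$}
\State Start from $\mu=\delta_0$, and for $n\le D$ set $\mu\gets\textsc{Round}(\mu*\mathrm{Law}(a_nX^\circ))$
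\State Return $\mu$
\EndIf
\State Divide the coefficients and $\sigma$ by $\tau$, and set $\mu\gets\mu_0$
\For{each of the first $m$ terms $Y$ of $B$}
\State $\mu\gets\textsc{Round}(\mu*\mathrm{Law}(Y))$
\EndFor
\For{each block that meets $(m,N]$}
\State Let $A$ be the binomial variable $\sum I_n$, summed over the indices $n>m$ of the block
\State Set $\lambda_0=\mu$ and $\lambda_j=\textsc{Round}(\lambda_{j-1}*\mathrm{Law}(V_n))$ for $1\le j\le k$
\State $\mu\gets\textsc{Round}\big(\sum_{j=0}^kP(A\wedge k=j)\,\lambda_j\big)$
\EndFor
\State Return $\mu$, with the positions of its atoms multiplied by the original $\tau$
\end{algorithmic}
\end{algorithm}

\section{Analysis of error and cost}\label{SEC-ANAL}
\noindent
Our main result is the following.

\begin{theorem}\label{THM-MAIN}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Let $0<\eps\le1/2$, $\ell\ge2+\log(1/\eps)$ and
\[
\Lambda=\eps^{-3}\ell\log\ell .
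\]
For suitable constants, Algorithm \ref{ALG} with inputs $c\eps$ and $\ell+C$ returns a distribution $\mu$ such that
\[
|\bar\mu(b)-P(S>b)|\le\eps\,P(S>b)+e^{-\ell}\qquad\text{for all }b\in\mathbb R .
\]
It uses at most $C\Lambda$ evaluations and $C\Lambda^6$ operations. The points of evaluation depend only on $\alpha,K,\eps$ and $\ell$.
\end{theorem}

Until the end of the proof, $\eps$ and $\ell$ denote the inputs of the algorithm, as in Section \ref{SEC-METH}. Write $Y\approx Y'$ if
\[
P(Y>b)\le e^{C\eps}P(Y'>b)+C\kappa\quad\text{for all }b,
\]
and the same holds with $Y$ and $Y'$ interchanged. This relation survives the addition of an independent variable to both sides, and it can be chained a bounded number of times. The next proposition is proved in the appendix.

\begin{proposition}\label{PROP-SMOOTH}
When $\tau=1$, we have $S\approx S-1$ and $S\approx S+\xi$.
\end{proposition}

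\subsection{Replacement with multiplicative errors}
Let $\HH$ be the class of bounded $C^3$ functions $h\ge0$ with
\[
0\le h'\le h,\qquad|h''|\le h',\qquad|h'''|\le h .
\]
It contains all translates of $\psi$, because $\psi'=\psi(1-\psi)$, $\psi''=\psi'(1-2\psi)$ and $\psi'''=\psi'(1-6\psi+6\psi^2)$. Every $h\in\HH$ satisfies $h(0)e^{-|y|}\le h(y)\le h(0)e^{y^+}$. Hence, by Jensen's inequality,
\begin{equation}\label{LOW}
Eh(Y)\ge e^{-E|Y|}h(0).
\end{equation}

The class is closed under $h\mapsto E[\omega h(\cdot+Y)]$ for any random pair $(\omega,Y)$ with $0\le\omega\le1$. This gives the following \emph{replacement principle}. Let the pairs $(\omega_n,Y_n)$ be independent with $0\le\omega_n\le1$, let the $Y_n'$ be independent, and let $d_n\ge0$. If $E[\omega_nh(Y_n)]\le e^{d_n}Eh(Y_n')$ for all $n$ and all $h\in\HH$, then
\begin{equation}\label{REPL}
E\Big[\Big(\prod_n\omega_n\Big)\,h\Big(\sum_nY_n\Big)\Big]\le e^{\sum_nd_n}\,Eh\Big(\sum_nY_n'\Big),\qquad h\in\HH .
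\end{equation}
For finite sums, replace one term at a time. For almost surely convergent series, pass to the limit by bounded convergence.

\begin{lemma}\label{LEM-TERM}
For $h\in\HH$ and $0\le a\le a'\le1$,
\begin{align}
E[h(aX);\,aX\le1]&\le e^{Ca^\alpha}Eh(aG),\label{TO-GAUSS}\\
Eh\big(aX+\sqrt{(a')^2-a^2}\,G\big)&\le e^{C((a')^\alpha-a^\alpha)}Eh(a'X).\label{FROM-GAUSS}
\end{align}
\end{lemma}

\begin{proof}
Let $g$ be the Taylor polynomial of $h$ of degree two at $0$. For $j=0,1,2$ and all real $y$,
\begin{equation}\label{TAYLOR}
|h^{(j)}(y)\I(y\le1)-g^{(j)}(y)|\le Ch(0)|y|^{\alpha-j}.
\end{equation}
For $|y|\le1$ this is Taylor's theorem together with $\alpha\le3$. For $|y|>1$, both terms on the left are at most $Ch(0)|y|^{2-j}$ in absolute value. Since $Eg(aX)=Eg(aG)$, the case $j=0$ gives
\[
E[h(aX);aX\le1]\le Eh(aG)+Ca^\alpha h(0).
\]
By \eqref{LOW}, this proves \eqref{TO-GAUSS}.

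For $a\le t\le a'$ put $h_t(x)=Eh(x+\sqrt{(a')^2-t^2}\,G)$ and $\varphi(t)=Eh_t(tX)$. Then $h_t\in\HH$ and
\[
t\varphi'(t)=E\big[tX\,h_t'(tX)-t^2h_t''(tX)\big].
\]
On $\{tX>1\}$ the integrand is non-negative, because $t\le1$ and $|h_t''|\le h_t'$. Discard this event and apply \eqref{TAYLOR} to $h_t$. Every quadratic polynomial $g$ satisfies $E[tXg'(tX)-t^2g''(tX)]=0$. Hence
\[
t\varphi'(t)\ge-Ct^\alpha h_t(0)\ge-Ct^\alpha\varphi(t).
\]
Integrating from $a$ to $a'$ gives \eqref{FROM-GAUSS}.
\end{proof}

Let $\LL=\{n>D:a_nX_n>1\}$ be the set of large terms, and put
\[
\Gamma=\sum_{n\in\LL}\big(1+W_n^++\log(n/D)\big).
\]
The following bound explains the spacing of our two grids.

\begin{lemma}\label{LEM-LARGE}
Outside an event of probability $C\kappa$, we have $\Gamma\le CD$, $\LL\subset(D,N]$ and $\max_{n\le N}W_n\le w_*$.
\end{lemma}

\begin{proof}
Since $Ee^{W^+/2}\le2$, H\"older's inequality gives
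\[
E[e^{\gamma W^+};a_nX>1]\le C(Ka_n^\alpha)^{1-2\gamma}.
\]
By \eqref{SCALE}, $(n/D)^\gamma\le a_n^{-2\gamma}$ when $a_n>0$. Also $\alpha(1-2\gamma)-2\gamma\ge\alpha-8\gamma=2$. Independence therefore gives
\[
Ee^{\gamma\Gamma}\le\prod_{n>D}(1+Ca_n^2)\le e^{CD}.
\]
The first claim follows from Markov's inequality, since $D\ge\ell$. The second follows from \eqref{FAR} and $P(a_nX>1)\le Ka_n^\alpha$. The third follows from $Ne^{-w_*}\le N^{-3}\le\kappa$.
\end{proof}

\subsection{Rounding the coefficients}
A small change in a coefficient can move a large term by a great distance, so the original and rounded sums need not be close. We instead delete a sparse random set of terms. The rounded coefficients dominate those that remain, and the deletion is unlikely to hit a large term.

\begin{lemma}\label{LEM-COEF}
Let $R=\sum_{n>D}a_nX_n$ and $R'=\sum_{n>D}\hat a_nX_n+\sqrt v\,G$. Then $R+\xi\approx R'+\xi$.
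\end{lemma}

\begin{proof}
Let $\zeta$ be an independent uniform variable on $[0,1)$, and put $d(n)=\lfloor\Theta(n)+\zeta\rfloor$. Then $d(D)=0$. For $D<n\le N$,
\[
0\le\Theta(n)-\Theta(n-1)\le\eta(1+\log(n/D))\le1 .
\]
Let $\EE$ consist of those $n\in(D,N]$ with $d(n)>d(n-1)$, together with all $n>N$. Then
\begin{equation}\label{DEL}
P(n\in\EE)\le\eta(1+\log(n/D))\qquad(D<n\le N).
\end{equation}
By \eqref{SCALE} and \eqref{FAR}, the variable $\Delta=\sum_{n\in\EE}a_n^\alpha$ satisfies
\[
E\Delta\le\eta\sum_{n>D}(D/n)^{\alpha/2}(1+\log(n/D))+\kappa\le C\eta D+\kappa\le C\eps .
\]

Renumber the remaining coefficients consecutively as $a'_{D+1},a'_{D+2},\dots$, and continue with zeros. A remaining index $n$ receives the number $j=n-d(n)$, and
\[
j+\lfloor\Theta(j)\rfloor\le j+d(n)=n .
\]
So \eqref{BLOCK} gives $a_j'\le\hat a_j\le a_j$ for all $j>D$. It follows that, for every value of $\zeta$,
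\begin{equation}\label{TWO}
\sum_{j>D}(a_j^\alpha-\hat a_j^\alpha)\le\Delta,\qquad\sum_{j>D}(\hat a_j^\alpha-(a_j')^\alpha)\le\Delta .
\end{equation}

Let $h=\psi(\cdot-b)$. The first sum in \eqref{TWO} does not depend on $\zeta$, so it is at most $E\Delta$. Thus \eqref{FROM-GAUSS} and \eqref{REPL} give $Eh(R')\le e^{C\eps}Eh(R)$.

For the other direction, fix $\zeta$. Use \eqref{TO-GAUSS} to replace the deleted terms by a normal variable. Its variance is
\[
\sum_{n\in\EE}a_n^2=v+\sum_{j>D}(\hat a_j^2-(a_j')^2).
\]
Next use \eqref{FROM-GAUSS} to raise each $a_j'$ to $\hat a_j$, which leaves a normal variable of variance $v$. By \eqref{REPL} and \eqref{TWO},
\[
E\big[e^{-C\Delta}\,\I(\LL\cap\EE=\emptyset)\,h(R)\,\big|\,\zeta\big]\le Eh(R').
\]
Now average over $\zeta$ with $(W_n)$ held fixed. On the event of Lemma \ref{LEM-LARGE}, \eqref{DEL} shows that the average of $e^{-C\Delta}\I(\LL\cap\EE=\emptyset)$ is at least
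\[
1-CE\Delta-\eta\Gamma\ge1-C\eps .
\]
Since $h\le1$, we conclude that $(1-C\eps)Eh(R)\le Eh(R')+C\kappa$.
\end{proof}

\subsection{Rounding the distribution}
For a sufficiently large $C_0$, put
\[
\omega(w)=\exp(-C_0\eta(1+w^+))\,\I(w\le w_*).
\]

\begin{lemma}\label{LEM-GRID}
We have
\begin{gather}
E[\omega(W);X>x]\le P(X^\circ>x)\le e^{C\eta}P(X>x)\qquad(x\in\mathbb R),\label{G1}\\
E[\omega(W);X>x]\le P(\hat X>x)\le P(X>x)\qquad(x\ge1),\label{G2}\\
\int(1+|x|)\,|P(\hat X>x)-P(X>x)|\,dx\le C\eta .\label{G3}
\end{gather}
In particular, $E\hat X^2\le C$.
\end{lemma}

\begin{proof}
Fix $x$. The set $\{q>x\}$ is an interval $(w,\infty)$, so $P(X>x)=P(W>w)$ and $P(X^\circ>x)=P([W]>w)$. These agree if $w=\pm\infty$. Otherwise put
\[
r=\tfrac12e^{-|w|}=\min(F(x),1-F(x))\le1\wedge K|x|^{-\alpha}.
\]
The grid satisfies $w_{j+1}-w_j\le2\eta(1+w_j)$ and $e^{-\gamma w_*}\le e^{-4\ell}\le\eta$. Hence
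\begin{equation}\label{DIFF}
|P(X^\circ>x)-P(X>x)|\le2\eta(1+|w|)r+r\,\I(|w|\ge w_*)\le C\eta r^{1-\gamma}.
\end{equation}
Since $\alpha(1-\gamma)>2$, this proves \eqref{G3} with $X^\circ$ in place of $\hat X$. In particular $|\beta|\le C\eta$, and \eqref{G3} itself follows.

If $w<0$, then $P(X^\circ>x)\ge P(X>x)\ge1/2$, and \eqref{DIFF} gives \eqref{G1}. If $0\le w<w_*$, then
\[
e^{-2\eta(1+w)}P(W>w)\le P([W]>w)\le P(W>w),
\]
which again gives \eqref{G1}. If $w\ge w_*$, the first two members of \eqref{G1} vanish. So \eqref{G1} holds already with $C_0=2$.

For $x\ge1$, Cantelli's inequality gives $P(X>x)\le1/2$. Thus $w\ge0$ and $P(X^\circ>x)\le P(X>x)$. Also $P(\hat X>x)=P(X^\circ>x)/(1+|\beta|)$. Increasing $C_0$ gives \eqref{G2}.
\end{proof}

\begin{lemma}\label{LEM-LAW}
We have
\[
\sum_{n\le D}a_nX_n\approx\sum_{n\le D}a_nX_n^\circ,\qquad
\sum_{n>D}\hat a_nX_n+\xi\approx\sum_{n>D}\hat a_n\hat X_n+\xi .
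\]
The first relation also holds when $\tau=0$.
\end{lemma}

\begin{proof}
Applying \eqref{G1} to one term at a time gives
\[
E\Big[\prod_{n\le D}\omega(W_n);\sum_{n\le D}a_nX_n>b\Big]\le P\Big(\sum_{n\le D}a_nX_n^\circ>b\Big)\le e^{C\eps}P\Big(\sum_{n\le D}a_nX_n>b\Big).
\]
Outside an event of probability $2\kappa$, all these $W_n$ are at most $w_*$ and $\sum_{n\le D}W_n^+\le CD$. The product is then at least $e^{-C\eps}$. This proves the first relation.

For the second, let $h\in\HH$ and $0<a\le1$, and write
\[
h(y)=h(y\wedge1)+(h(y)-h(1))^+ .
\]
The function $h(y\wedge1)-h'(0)y$ has derivative at most $eh(0)|y|$ in absolute value. Both $X$ and $\hat X$ have mean zero, so integration by parts and \eqref{G3} give
\[
|Eh((aX)\wedge1)-Eh((a\hat X)\wedge1)|\le C\eta a^2h(0).
\]
The function $x\mapsto(h(ax)-h(1))^+$ is a positive mixture of the indicators of $(t,\infty)$ with $t\ge1$, so \eqref{G2} applies to it. Together with \eqref{LOW}, these two facts give
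\[
Eh(a\hat X)\le e^{C\eta a^2}Eh(aX),\qquad E[\omega_ah(aX)]\le e^{C\eta a^2}Eh(a\hat X),
\]
where $\omega_a=\omega(W)$ if $aX>1$ and $\omega_a=1$ otherwise.

Apply \eqref{REPL} to each inequality, with $a=\hat a_n$ and $h=\psi(\cdot-b)$. The exponents add up to at most $C\eta D=C\eps$. On the event of Lemma \ref{LEM-LARGE}, the product of the weights is at least $e^{-C_0\eta\Gamma}\ge e^{-C\eps}$, because $\hat a_nX_n>1$ implies $n\in\LL$. This proves the second relation.
\end{proof}

\subsection{Proof of Theorem \ref{THM-MAIN}}\label{SEC-PROOF}
Suppose first that $\tau=1$. Proposition \ref{PROP-SMOOTH} and Lemmas \ref{LEM-COEF} and \ref{LEM-LAW} give $S\approx\hat S$.

\emph{Separation of small and large values.} For $n>m$ we have $\hat a_n^2\le D/m\le\eta$. Since $E\hat X=0$ and $E\hat X^2\le C$,
\[
EI_n+|EU_n|+EU_n^2\le C\hat a_n^2 .
\]
As $|U_n|\le1$ and $v\le D$, it follows that $Ee^{\sum I_n}\le e^{CD}$ and $Ee^{\pm M/2}\le e^{CD}$. We can therefore choose $C_1$ so that
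\begin{equation}\label{CUT}
P\Big(\sum_nI_n>k\Big)+P(|M|\ge k)\le\kappa .
\end{equation}
Taylor's theorem also gives $e^{-C\eta}h(0)\le Eh(U_n)\le e^{C\eta}h(0)$ for $h\in\HH$.

Now $B+M=\hat S+\sum_nI_nU_n$, and the two summands on the right are independent given $(I_n)$. When $\sum I_n\le k$, \eqref{REPL} shows that adding the second summand changes $E[\psi(\hat S-\xi-b)\mid(I_n)]$ by a factor between $e^{-Ck\eta}$ and $e^{Ck\eta}$. Since $k\eta\le C\eps$, we obtain $B+M\approx\hat S\approx S$. Finally, $B+\lfloor M\rfloor$ lies between $B+M-1$ and $B+M$, and $S-1\approx S$. Hence
\[
B+\lfloor M\rfloor\approx S .
\]

\emph{Numerical errors.} Summed over all integers $\nu$, expression \eqref{FOURIER} equals $P(\lfloor M\rfloor\equiv j\bmod2k)$, by the Fourier series of the density of $M$ modulo $2k$. Since $|\phi(t)|\le Ce^{-|t|}$, the omitted terms contribute at most $Cke^{-2\pi\ell}\le C\kappa$ in total over $j$. By \eqref{CUT}, $\mu_0$ is thus within $C\kappa$ of the law of $\lfloor M\rfloor$ in total variation.

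Replacing all the block counts $A$ by $A\wedge k$ costs at most $\kappa$ in total variation. The bounds for \textsc{Round} are preserved by convolution and mixing, and there are at most $T$ calls. Together they lose at most a factor $e^{-\eps}$ and an additive term $\kappa$. We conclude that
\[
|\bar\mu(b)-P(S>b)|\le C\eps P(S>b)+C\kappa .
\]
If $\tau=0$, this bound follows from the first part of Lemma \ref{LEM-LAW} and the bounds for \textsc{Round}.

\emph{Evaluations.} The grid has at most $C\eta^{-1}\log\ell\le C\Lambda$ points. At most $2D$ blocks start in $(D,3D]$. If a block starts at $s>3D$ and $z=\log(s/D)$, the next block starts at or after $s(1+\eta z)$. Since $\eta z\le1$, the value of $z$ grows by a factor of at least $1+\eta/2$ per block. It stays in $[1,C\ell]$, so there are at most $C\Lambda$ blocks. The total number of evaluations is therefore at most $C\Lambda$.

\emph{Operations.} Computing $\mu_0$ requires $CD\ell$ values of $\phi$, each costing $C\Lambda^2$ operations, and costs at most $C\Lambda^4$ overall. We have $T\le CD\Lambda$ and $\log T\le C\ell$, so each rounded distribution has at most $CT\ell/\eps\le CD^2\Lambda$ atoms. Each convolution is with a distribution having at most $C\Lambda$ atoms. A convolution or mixture, followed by sorting and rounding, thus costs at most $CD^2\Lambda^2\log\Lambda$. All of them together cost at most $CD^3\Lambda^3\log\Lambda\le C\Lambda^6$, because $D\log\Lambda\le C\Lambda$.

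Running the algorithm with $c\eps$ and $\ell+C$ gives the stated precision, and changes $\Lambda$ only by a constant factor. \hfill$\Box$

\subsection{A single threshold, and removal of the bias}
The size of $p$ need not be known in advance.

\begin{theorem}\label{THM-POINT}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, $p=P(S>b)>0$ and $0<\eps\le1/2$. Let $\Lambda=\eps^{-3}\ell\log\ell$, where $\ell=2+\log(1/(\eps p))$.
\begin{itemize}
\item[(a)] Given $b$ and $\eps$, a deterministic algorithm returns $\hat p$ with $|\hat p-p|\le\eps p$, using at most $C\Lambda$ evaluations and $C\Lambda^6$ operations.
\item[(b)] With the same bounds on the expected cost, one can generate $Z$ such that $EZ=p$ and $E|Z/p-1|^{1.05}\le C\eps^{1.05}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Theorem \ref{THM-MAIN} with precision $\eps/4$ at the levels $\ell_j=2^j(2+\log(4/\eps))$, $j\ge0$. Stop as soon as $\hat p=\bar\mu(b)$ is at least $8e^{-\ell_j}/\eps$. At that point $|\hat p-p|\le\eps p/4+\eps\hat p/8$, which implies $|\hat p-p|\le\eps p$. The procedure has stopped once $e^{-\ell_j}\le\eps p/16$. The cost bounds grow geometrically in $j$, so their sum is of the stated order.

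(b) Let $\hat p_j$ be the output of (a) at precision $\eps2^{-j}$. Draw $J\ge1$ with probabilities $\rho_j=(2^{19}-1)2^{-19j}$, and put
\[
Z=\hat p_0+(\hat p_J-\hat p_{J-1})/\rho_J .
\]
Since $|\hat p_j-\hat p_{j-1}|\le3\eps2^{-j}p$, the expectation telescopes to $p$. The value of $\Lambda$ at precision $\eps2^{-j}$ is at most $C8^j(j+1)^2\Lambda$, which gives the bounds on the expected cost. For $r=1.05$,
\[
E|Z-\hat p_0|^r\le C(\eps p)^r\sum_j2^{(18r-19)j}\le C(\eps p)^r .\qedhere
\]
\end{proof}

\section{Two examples and a lower bound}\label{SEC-EX}
\noindent
In this section $\alpha=3$, and $K$ is a sufficiently large absolute constant. Algorithms may be randomized and adaptive, and their operations are free. They may also evaluate $F$ and, when it exists, its density. Call an algorithm \emph{accurate} if, for every input that satisfies Assumptions \ref{A1} and \ref{A2} and has $p>0$, its output lies in $[p/2,2p]$ with probability at least $3/4$. Call $F$ \emph{of exponential type} if it satisfies Assumption \ref{A1}, has a density bounded by one, and $\log P(X>x)\sim-x$ as $x\to\infty$.

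\begin{theorem}\label{THM-LOWER}
Let $L=2+\log(1/p)$.
\begin{itemize}
\item[(a)] Let $X=\pm1$ with equal probabilities and $a_n=4^{-n}$. Along a sequence of thresholds with $p\to0$, every accurate algorithm makes at least $cL$ evaluations on average.
\item[(b)] Let $X+1$ be standard exponential and $S=X_1+X_2$. For all large $b$, every accurate algorithm makes at least $cL/\log L$ evaluations on average, even if the coefficients are known.
\item[(c)] No algorithm produces, for every $F$ of exponential type, unbiased estimators $Z(b)$ of $P(X_1+X_2>b)$ for which both $EZ(b)^2/(EZ(b))^2$ and the expected number of evaluations stay bounded as $b\to\infty$. This holds even if the bounds may depend on $F$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that an input has $r$ alternatives with the same $\sigma^2$, each with tail probability greater than $4p$. Suppose also that any one evaluation distinguishes the input from at most two of them. Run an accurate algorithm on the input and on an alternative with the same random numbers. With probability at least $1/2$ both outputs are correct, and hence different. In that case the run on the original input has made a distinguishing evaluation. Summing over the alternatives shows that it makes at least $r/4$ evaluations on average.

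(a) Take $b=\sum_na_n-2a_i$, with $i$ large. Then $S>b$ exactly when $X_1=\dots=X_i=1$, so $p=2^{-i}$. For $1\le j\le i-4$, form an alternative by replacing both $a_j$ and $a_{j+1}$ by $\sqrt{17/2}\,a_{j+1}$. This preserves monotonicity and $\sigma^2$. It increases the sum of the coefficients by
\[
(\sqrt{34}-5)a_{j+1}>\tfrac23a_{j+1}=2\sum_{n>j+1}a_n .
\]
The new series therefore exceeds $b$ whenever $X_1=\dots=X_{j+1}=1$, an event of probability at least $8p$. Each coefficient is changed in at most two alternatives, so we may take $r=i-4$.

(b) Put $Y=X+1$, $t=b+2$ and $w=2\log t$. Then $p=(1+t)e^{-t}$. For large $t$, the interval $[t/4,t/2]$ contains at least $ct/\log t$ disjoint windows $[s,s+w]$. Given that $Y$ is in a window, the mean and variance of $Y-s$ both tend to one as $t\to\infty$.

Form an alternative by replacing this conditional law with the law of $A+U$. Here $U$ is uniform on $[-1/2,1/2]$, and $A$ is an independent two-point variable with upper value $w-1/2$, chosen to preserve the mean and variance. For large $t$, the lower value of $A$ exceeds $1/2$ and the upper value has probability at least $1/(2w^2)$. So mass moves only within the window, and the density stays bounded by one. The new variable can be coupled to lie between $0$ and $2Y$, so Assumption \ref{A1} holds with an absolute $K$.

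Under the alternative,
\begin{equation}\label{GAIN}
P(Y_1+Y_2>t)\ge P(Y_1\ge s+w-1)\,P(Y_2>t-s-w+1)\ge\frac{c\,e^{w-t}}{w^2}\ge\frac{c\,t^2e^{-t}}{\log^2t}.
\end{equation}
This exceeds $4p$ for large $t$. An evaluation can detect the change only if it \emph{touches} the window, meaning that its argument lies in the corresponding interval of values or of quantile levels. These intervals are disjoint for different windows, which proves (b).

(c) Suppose that such an algorithm exists. Let $F_0$ be the law of $X$ in (b). We construct $F_i$ from $F_{i-1}$ by changing one window in $[t_i/4,t_i/2]$ as above, where $t_i\ge8t_{i-1}$. Let $Z_i$ be the output for the law $F_{i-1}$ and the threshold $t_i-2$, and call this run $i$. Let $u_i$ be the last member of \eqref{GAIN} at $t=t_i$. We choose $t_i$ and the window so that each of the following events has probability at most $2^{-i}$:
\begin{itemize}
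\item[(i)] $Z_i>u_i/2$;
\item[(ii)] run $i$ touches the new window;
\item[(iii)] run $j$ touches the new window, for any given $j<i$.
\end{itemize}
This is possible for large $t_i$. For (i), the law $F_{i-1}$ differs from $F_0$ only on a bounded set, so its tail probability at threshold $t-2$ is $O(te^{-t})$. The assumed second moment bound and Chebyshev's inequality then apply. For (ii), the expected number of evaluations is bounded, while the number of windows tends to infinity. For (iii), each earlier run makes finitely many evaluations.

The law $F_\infty$ with all the changes is of exponential type. Let $Z$ be the output for this law at the threshold $t_i-2$. The bound \eqref{GAIN} still applies, so $EZ\ge u_i$. With common random numbers, $Z=Z_i$ outside an event of probability $\sum_{j\ge i}2^{-j}$. Hence $P(Z>EZ/2)\le3\cdot2^{-i}$. On the other hand, the Cauchy--Schwarz inequality gives
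\[
P(Z>EZ/2)\ge\frac{(EZ)^2}{4EZ^2}.
\]
So the relative second moment is unbounded for $F_\infty$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AK} S. Asmussen and D. P. Kroese. Improved algorithms for rare event simulation with heavy tails. \emph{Adv. Appl. Probab.} 38, 2006.
\bibitem{AR} S. Asmussen and J. Rosi\'nski. Approximations of small jumps of L\'evy processes with a view towards simulation. \emph{J. Appl. Probab.} 38, 2001.
\bibitem{CRZ} B. Chen, C.-H. Rhee and B. Zwart. Importance sampling of heavy-tailed iterated random functions. \emph{Adv. Appl. Probab.} 50, 2018.
\bibitem{Davies} R. B. Davies. Numerical inversion of a characteristic function. \emph{Biometrika} 60, 1973.
\bibitem{DL} L. Devroye and G. Lugosi. Local tail bounds for functions of independent random variables. \emph{Ann. Probab.} 36, 2008.
\bibitem{Erdos} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 1945.
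\bibitem{GKM} P. Gopalan, A. Klivans, R. Meka, D. \v{S}tefankovi\v{c}, S. Vempala and E. Vigoda. An FPTAS for \#Knapsack and related counting problems. \emph{Proc. FOCS}, 2011.
\bibitem{HM} P. Hitczenko and S. Montgomery-Smith. Measuring the magnitude of sums of independent random variables. \emph{Ann. Probab.} 29, 2001.
\bibitem{HJM} H. Hult, S. Juneja and K. Murthy. Exact and efficient simulation of tail probabilities of heavy-tailed infinite series. arXiv:1609.01807, 2016.
\bibitem{KK} N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. \emph{Discrete Analysis}, 2019. arXiv:1710.07429.
\bibitem{LS} J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. \emph{Oper. Res. Lett.} 42, 2014. arXiv:1303.6071.
\bibitem{Lind} J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 1922.
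\bibitem{McL} D. McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17, 2011.
\bibitem{MS} S. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 1990.
\bibitem{PSZW} M. Peligrad, H. Sang, Y. Zhong and W. B. Wu. Exact moderate and large deviations for linear processes. \emph{Statist. Sinica} 24, 2014.
\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
\bibitem{SB} J. S. Sadowsky and J. A. Bucklew. On large deviations theory and asymptotically efficient Monte Carlo estimation. \emph{IEEE Trans. Inform. Theory} 36, 1990.
\end{thebibliography}

\section*{Appendix}
\noindent
The proof of Proposition \ref{PROP-SMOOTH} reduces to the following property of the binomial distribution.

\begin{lemma}\label{LEM-BIN}
Let $J$ be binomial with parameters $r$ and $1/2$. If $\ell\ge1$ and $\ell/r$ is sufficiently small, then for every integer $j$,
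\[
P(J=j)\le C\sqrt{\ell/r}\;P(J>j)+e^{-\ell}.
\]
\end{lemma}

\begin{proof}
The case $j<0$ is trivial. If $j\ge r/2+\sqrt{r\ell}$, use Hoeffding's inequality. Otherwise, for $j\le i\le j+\sqrt{r/\ell}$,
\[
\frac{P(J=i+1)}{P(J=i)}=\frac{r-i}{i+1}\ge1-C\sqrt{\ell/r}.
\]
Thus each of the $\lfloor\sqrt{r/\ell}\rfloor$ integers following $j$ has probability at least $cP(J=j)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PROP-SMOOTH}]
Group consecutive indices so that the sum of $a_n^2\wedge1$ over each group lies in $[1,2)$. By \eqref{SCALE}, at least $(D-1)/2$ finite groups can be formed. Let $Y_i$ be the sum of $a_nX_n$ over group $i$, and let $Y_i'$ be an independent copy.

The difference $Y_i-Y_i'$ has variance $s_i^2\ge2$. By Rosenthal's inequality, $E|Y_i-Y_i'|^\alpha\le Cs_i^\alpha$. H\"older's inequality then gives
\[
s_i^2/2\le E[(Y_i-Y_i')^2;|Y_i-Y_i'|\ge1]\le Cs_i^2\,P(|Y_i-Y_i'|\ge1)^{1-2/\alpha}.
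\]
Call group $i$ \emph{separated} if $|Y_i-Y_i'|\ge1$. The groups are separated independently, each with probability at least $c$. Hence the number $r$ of separated groups is at least $cD$, outside an event of probability $e^{-cD}\le\kappa$.

Condition on the unordered pairs $\{Y_i,Y_i'\}$, on the values $Y_i$ of the groups that are not separated, and on all terms outside the groups. Then $S$ is a constant plus the sum of a uniformly random subset of $r$ numbers, each at least one. We can generate this subset as the first $J$ elements of a uniformly random ordering, where $J$ is an independent binomial variable with parameters $r$ and $1/2$.

Given the ordering as well, $S$ is a function of $J$ whose increments are at least one. For each $b$ there is therefore an integer $j$ with
\[
\{S>b\}=\{J>j\},\qquad\{b-1<S\le b\}\subset\{J=j\}.
\]
When $r\ge cD$ we have $\sqrt{\ell/r}\le C\eps$. Applying Lemma \ref{LEM-BIN} and removing the conditioning, we obtain
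\[
P(S>b-1)\le e^{C\eps}P(S>b)+2\kappa\qquad\text{for all }b .
\]
This proves $S\approx S-1$. By iteration, for every integer $n\ge1$,
\[
P(S>b-n)\le e^{C\eps n}\big(P(S>b)+2n\kappa\big),\qquad P(S>b+n)\ge e^{-C\eps n}P(S>b)-2n\kappa .
\]
Take $n=\lceil|\xi|\rceil$ and average over $\xi$. Since $Ee^{|\xi|/2}<\infty$ and $\eps$ is small, this proves $S\approx S+\xi$.
\end{proof}

\end{document}
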